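# Solving the LP-relaxation of the generalized assignment problem exactly by minimum-cost flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exact solution of the LP-relaxation of the generalized assignment problem. Aerts, Korst and Spieksma knew no way to compute this relaxation by minimum-cost flow, even for resource requirements 1 and 2. We give a randomized algorithm that finds an exact optimal vertex with an expected number of $\tilde O(n\log W)$ ordinary minimum-cost flow computations on polynomially bounded data. Here $n$ is the number of jobs and machines, and $W$ bounds the integer input. With $m$ variables, the expected running time is $\tilde O(mn\log W)$, even when long numbers are charged by their length. The result extends to feasible linear programs with integer data, bounded variables, full row rank and at most two nonzeros per column. For disk retrieval with two copies of each block the bound is $\tilde O(n^2)$. This is optimal up to logarithmic factors for algorithms that print the solution in binary.

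**Key words:** generalized assignment problem, generalized flow, minimum-cost flow, exact linear programming, bit complexity

## 1 Introduction

A set $J$ of jobs has to be distributed over a set $M$ of machines. Job $j$ may only go to a machine in $M(j)\subseteq M$. On machine $i$ it uses $a_{ji}$ units of the capacity $b_i$ and earns $w_{ji}$. All data are positive integers. The LP-relaxation of this generalized assignment problem (GAP) is:

(M1) Maximize $\sum_{j\in J}\sum_{i\in M(j)}w_{ji}x_{ji}$ subject to

$$\sum_{i\in M(j)}x_{ji}\le 1\ \ (j\in J),\qquad \sum_{j:\,i\in M(j)}a_{ji}x_{ji}\le b_i\ \ (i\in M),\qquad x\ge0 .$$

Aerts, Korst and Spieksma [2] studied the case $a_{ji}\in\{1,2\}$, which they call problem P. They based a $\frac23$-approximation on a weaker relaxation, because that one is a transportation problem. They left open how the LP-relaxation itself could be computed by minimum-cost flow. We answer this question for arbitrary resource requirements, and our solution is exact.

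We treat a more general model:

(M2) Minimize $c^Tx$ subject to $Ax=b$, $0\le x\le \bar x$.

The data are integers, and $A$ is an $n\times m$ matrix with at most two nonzeros per column. This model contains the minimum-cost generalized flow problem, written with integer multipliers at both ends of each arc. Slack variables and redundant upper bounds turn M1 into M2, with $n=|J|+|M|$ and $A$ of rank $n$.

Let $W_A\ge1$ bound the absolute values of the entries of $A$, let $W\ge1$ bound those of $b,c,\bar x$, and put

$$L=n\log(2mW_A)+\log(2W).$$

Time is measured on a random access machine with words of logarithmic length. The symbol $\tilde O$ hides factors polylogarithmic in $mL$. A *flow computation* solves an ordinary minimum-cost flow problem and returns an optimal flow and optimal node prices.

### 1.1 Related literature and our results

The LP-relaxation is the starting point of the rounding method of Shmoys and Tardos [13] for the GAP. Its exact solution has mostly been studied in terms of generalized flows, whose analogy with ordinary minimum-cost flows goes back at least to Truemper [15].

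Vaidya [16] solves the minimum-cost problem with about $m^{1.5}n^2$ arithmetic operations, times a logarithm of the data. Wayne [18] gave a combinatorial algorithm, and Dadush et al. [5] a strongly polynomial one. For the easier maximum flow version, Olver and Végh [10] need $\tilde O(m^2n)$ operations. These bounds count an operation on long numbers as one step.

Approximate solutions can be found faster. After work of Daitch and Spielman [6] and Lee and Sidford [9], Jiang et al. [8] reached additive error $\delta$ in time $\tilde O(m+n^{1.5})$ times a power of $\log(WW_A/\delta)$. Convex extensions appear in [20]. Exactness, however, calls for $\log(1/\delta)$ of order $L$, so each such logarithm becomes a factor of at least $n$. Even one factor for the iterations and one for the word length would give $(m+n^{1.5})L^2$.

Our main result pays for $L$ only once.

**Theorem 1** *Suppose that M2 is feasible and $A$ has rank $n$. There is a randomized algorithm that always returns an optimal vertex and an optimal dual solution, as exact fractions. In expectation it uses $O(L\log^6m)$ flow computations and $\tilde O(mL)$ further time. Each network has $O(m\log m)$ arcs and integer data of $O(\log m)$ bits.*

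By [19, Theorem 2.1], a flow computation with polynomially bounded integer data takes expected time linear in the size of the network, up to polylogarithmic factors. This gives the following.

**Corollary 2** *Under the assumptions of Theorem 1, M2 can be solved exactly in expected time $\tilde O(mL)$. In particular this holds for M1. For problem P the bound is $\tilde O(m(n+\log W))$.*

With the earlier algorithm of van den Brand et al. [4] in place of [19], the time grows by a factor $m^{o(1)}$.

Section 2 shows that the bound is essentially optimal in the application of [2]. In Section 3 we minimize a barrier function by flow computations on short numbers, even when the constraints live on exponentially different scales. In Section 4 we follow a central path and organize the arithmetic so that most steps see only a few bits.

Several ingredients come from earlier work. We use lattice arguments of Topkis [14], iterative refinement as in Adil et al. [1], and the doubling of variables of Hochbaum et al. [7]. The penalty in Section 3.3 serves a purpose similar to Sherman's regularizer [12]. Separating scales is familiar from Vavasis and Ye [17]. The recursion in Section 4.2 is modelled on Schönhage's algorithm for greatest common divisors [11].

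## 2 The application

In the retrieval problem of [2], a job is a request for a data block and a machine is a disk of capacity 2. A block takes one unit when read from the outer half of a disk, and two units when read from the inner half. All weights are 1. An example in [2] shows that the LP optimum need not be half-integral. In fact its denominators can be exponentially large.

**Theorem 3** *For every $k$ there is a retrieval instance with $k$ disks and $k+1$ blocks, each stored at most twice, for which M1 has value $k+1-2^{-k}$. The optimal solution is unique, and writing it as binary fractions takes $\Omega(k^2)$ bits.*

**Proof:** Number the blocks $0,\dots,k$. Disk $i$ holds block $i-1$ on its inner half and block $i$ on its outer half. Set

$$x_{i,i}=2^{-(k-i)},\qquad x_{i-1,i}=1-2^{-(k-i+1)}\qquad(i=1,\dots,k).$$

This fills every disk and serves blocks $1,\dots,k$ completely, so its value is $k+1-2^{-k}$.

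Give disk $i$ the price $2^{-i}$ and block $j$ the price $1-2^{-j}$. All dual constraints are tight, and complementary slackness holds. Every price except that of block 0 is positive. Hence every optimal solution fills all disks and serves blocks $1,\dots,k$ completely. These equations determine $x$, starting from $x_{k,k}=1$. □

Thus an exponentially small error can hide whether all requests can be served fractionally. With at most two copies per block we have $m=O(n)$, and Corollary 2 gives time $\tilde O(n^2)$. By Theorem 3, printing the solution can take that long, up to logarithmic factors.

## 3 Centering by minimum-cost flows

We write $\vee$, $\wedge$ and $\circ$ for the coordinatewise maximum, minimum and product, and $a_+=\max(a,0)$.

### 3.1 Systems and their labels

**Definition:** A *system of size $N$* has a node set $V$ and a list $E$ of ordered pairs of nodes, with $|V|+|E|\le N$. It has a linear objective $d$ on $\mathbb R^V$, to be minimized. Each $e=(u,v)\in E$ has a *slack*

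$$s_e(t)=\sigma_e+\mu_e\langle t\rangle_e+\kappa_et_u,\qquad \langle t\rangle_e=2^{k_e}(t_u-t_v).$$

The *exponent* $k_e$ is a nonnegative integer. We require $0\le\mu_e\le4$, and $\mu_e\ge1$ if $k_e>0$. If $u\ne v$ we require $\mu_e2^{k_e}+\kappa_e\ge0$, and if $u=v$ we take $k_e=\mu_e=0$. A vector is *feasible* if all slacks are nonnegative.

The two variables in a slack have coefficients of opposite sign. Therefore the feasible set is closed under $\vee$ and $\wedge$. All exponents that we meet will have $O(\log(mL))$ bits.

Add a node $0$ with $t_0=0$, and an edge $(v,0)$ of exponent 0 for each $v\in V$. Call the enlarged edge list $\bar E$. The numbers $\langle t\rangle_e$, $e\in\bar E$, are the *labels* of $t$. They include the coordinates $t_v$. Let $\|t\|$ be the largest absolute value of a label. For $e=(u,v)$ we have

$$\langle h\circ t\rangle_e=\langle h\rangle_e\,t_u+h_v\langle t\rangle_e. \tag{1}$$

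Fix a spanning tree $T$ of $\bar E$ with maximum total exponent. Every label satisfies

$$\langle t\rangle_e=\sum_f\pm2^{k_e-k_f}\langle t\rangle_f, \tag{2}$$

where $f$ runs over the tree path between the ends of $e$. On this path $k_f\ge k_e$.

We *store* a vector by its labels on $T$, as fixed-point numbers. This describes the vector exactly, although its coordinates may have very long expansions. A linear function is stored as $\sum_{f\in T}\xi_f\langle t\rangle_f$. By (2), $\xi_f$ is its value at a vector of norm 1. The *coefficients* of a system are its $\sigma_e,\mu_e,\kappa_e$ and the $\xi_f$ of its objective. They are real numbers, of which we read only approximations.

**Lemma 4** *Let $P\ge\log N$, and let the input numbers have $O(P)$ bits. In time $\tilde O(NP)$, and with error $2^{-P}$, we can compute all labels of a stored vector. We can also convert $\sum_{e\in\bar E}\xi_e\langle t\rangle_e$ to stored form. Input errors grow by a factor $N^{O(1)}$.*

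**Proof:** Root $T$ at 0. For each upward path whose length is a power of two, compute its least exponent $k$ and the sum $\sum_f\pm2^{k-k_f}\langle t\rangle_f$ from those of its two halves. Each path in (2) consists of $O(\log N)$ such pieces.

This is a linear circuit with $O(N\log N)$ gates. Its multipliers are signed powers of two of absolute value at most 1. Any gate is joined to any input or output by at most one path, so errors grow only polynomially. Running the circuit backwards gives the second statement. □

If the labels of a vector are known within $\varepsilon$, its tree labels define a stored vector at distance at most $N\varepsilon$. We call this *rounding*. By (1), sums and products of stored vectors can be computed in this way.

### 3.2 Separable functions of labels

Let $Q\ge N$ be a large power of two. Put $\rho_e=Q$ for $e\in E$ and $\rho_e=1/4$ for the edges $(v,0)$. Let

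$$\mathcal X=\{t:|\langle t\rangle_e|\le\rho_e\text{ for all }e\in\bar E\}.$$

**Lemma 5** *Let $\varphi_e$ be convex and $Q$-Lipschitz on $[-\rho_e,\rho_e]$, with $\varphi_e(0)=0$. Suppose that its values can be computed to $O(\log Q)$ bits in polylogarithmic time. Put $\mathcal M(t)=\sum_{e\in\bar E}\varphi_e(\langle t\rangle_e)$. One flow computation gives a stored $t\in\mathcal X$ with*

$$\mathcal M(t)\le\tfrac16\min_{\mathcal X}\mathcal M+1/Q.$$

*The network has $O(N\log Q)$ arcs and data of $O(\log Q)$ bits. The other work is $N$ times a polylogarithmic factor.*

**Proof:** Let $2^\ell$ be a sufficiently high fixed power of $Q$. Call a quantity *negligible* if it is at most $Q^c2^{-\ell}$, with $c$ independent of $\ell$.

Let $\hat\varphi_e\ge\varphi_e$ be the linear interpolant at $0$ and at the points $\pm2^i$ with $2^{-\ell}\le2^i\le\rho_e$. Unless $|x|<2^{-\ell}$, there is a breakpoint between $x/2$ and $x$. Convexity then gives $\hat\varphi_e(x/2)\le\varphi_e(x)/2$. For smaller $x$ both sides are negligible. We round the slopes to nondecreasing multiples of $2^{-\ell}$, which changes $\hat\varphi_e$ negligibly.

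Let $t^\circ$ be half of a minimizer of $\mathcal M$. Then $\sum_e\hat\varphi_e(\langle t^\circ\rangle_e)\le\frac12\min\mathcal M$, up to a negligible error.

Edge $e$ belongs to *band* $\lfloor k_e/\ell\rfloor$. For each nonempty band $j$ consider the following subproblem. Choose $\pi:V\cup\{0\}\to[0,NQ2^{-j\ell}]$, constant along all edges of bands above $j$. Minimize $\sum\hat\varphi_e(\langle\pi\rangle_e)$ over the edges of bands $j$ and $j-1$, subject to $|\langle\pi\rangle_e|\le\rho_e$ on these edges. Only differences matter here, so $\pi_0$ need not be zero.

If $e$ is in band $i$ and $\pi^j$ is feasible for subproblem $j$, then

$$\langle\pi^j\rangle_e=0\ \text{ for }j<i,\qquad\sum_{j\ge i+2}|\langle\pi^j\rangle_e|\le2NQ2^{-\ell}. \tag{3}$$

We first bound the optimal values. For a real $y$ such that $\{v:t^\circ_v>y\}$ is a proper nonempty subset of $V\cup\{0\}$, let $j(y)$ be the highest band with an edge crossing this cut. Let $t^j_v$ be the measure of $\{y:j(y)=j,\ t^\circ_v>y\}$.

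Every $y$ with $j(y)=j$ lies between the values at the two ends of an edge of band $j$. Such $y$ have total measure at most $NQ2^{-j\ell}$. The numbers $\langle t^j\rangle_e$ all have the sign of $\langle t^\circ\rangle_e$ and add up to it. Hence $t^j$ is feasible for subproblem $j$, and convexity gives

$$\sum_j\hat\varphi_e(\langle t^j\rangle_e)\le\hat\varphi_e(\langle t^\circ\rangle_e).$$

By (3), the optimal values of the subproblems add up to at most $\frac12\min\mathcal M$ plus a negligible amount.

Now take optimal solutions $\pi^j$, with $\pi^j=0$ for empty bands. Let $t=\frac13\sum_j\pi^j$, shifted so that $t_0=0$. By (3), the label of an edge in band $i$ is the average of $\langle\pi^i\rangle_e$, $\langle\pi^{i+1}\rangle_e$ and a negligible number. Convexity gives the required bound. It also follows that we know the labels with negligible error, and that the rounded vector lies in $\mathcal X$.

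Finally, contract the edges of higher bands in each subproblem, and give the value 0 to nodes that meet no remaining edge. After scaling, we have a convex piecewise linear function of node differences with $O(\log Q)$-bit integer data. Its minimization is the dual of a minimum-cost flow problem with $O(1)$ arcs per breakpoint or bound; see [3]. Each edge occurs in at most two subproblems, and we solve their disjoint union at once. The contractions are found by going through the bands in decreasing order. □

### 3.3 A penalty that can be split

A slack depends on both $t_u-t_v$ and $t_u$, so Lemma 5 does not apply to it directly. We now construct a penalty in which these two dependences can be separated.

Let $2\le q\le p$ and $q'=q/(q-1)$. For $\lambda>0$ put

$$\psi_q(a,\lambda)=\max_{0\le r\le1}\big(ra-\lambda r^{q'}/q'\big).$$

This equals $0$ for $a\le0$, equals $\lambda(a/\lambda)^q/q$ for $0\le a\le\lambda$, and equals $a-\lambda/q'$ for $a\ge\lambda$. It is 1-Lipschitz in each argument, nonincreasing in $\lambda$, and lies between $a-\lambda$ and $a_+$.

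For $\alpha,\beta\ge0$, $x>0$ and real $y$, define

$$\Psi(x,y)=\psi_q(\alpha x-\beta y,\ x^{1/p}).$$

The slowly growing second argument provides the curvature that we need. A function $F$ is *submodular* if $F(h\vee h')+F(h\wedge h')\le F(h)+F(h')$.

**Lemma 6** *The function $\Psi$ is convex, and it is submodular for $x,y>0$. Fix $x,y>0$ and put*

$$G(t,t')=\Psi(x(1+t),y(1+t')),\qquad G^\sharp(t,t')=\tfrac12G(0,2t'-2t)+\tfrac12G(2t,2t).$$

*Then $G\le G^\sharp$ for $t>-1/2$. Moreover, for $\theta=2^{-16}p^{-2}$, $-1<t\le7$ and every $t'$,*

$$G^\sharp(\theta t,\theta t')\le(1-\theta)G(0,0)+\theta G(t,t'). \tag{4}$$

**Proof:** Write $\eta=1/p$. The function $\Psi$ is a maximum of convex functions, so it is convex, and $G\le G^\sharp$ follows. We have $\partial\Psi/\partial y=-\beta r$, where the maximizer $r$ is a nondecreasing function of $\alpha x^{1-\eta}-\beta yx^{-\eta}$. This expression is nondecreasing in $x$, which proves submodularity.

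Let $a=\alpha x-\beta y$ and $\lambda=x^\eta$. Let $r_0$ be the maximizer at $(x,y)$, and put

$$\gamma=\lambda r_0^{q'}=\lambda\min(a_+/\lambda,1)^q.$$

We use two estimates.

*First estimate.* Let $g(\tau)=G(\tau,\tau)$, and let $\gamma(\tau)$ be the value of $\gamma$ at $(1+\tau)(x,y)$. If $a\le0$, then $g=0$. Otherwise $g$ is continuously differentiable and has two ranges:

- In the first, $g(\tau)=\gamma(\tau)/q$, which is a multiple of $(1+\tau)^{q-\eta(q-1)}$.
- In the second, $g(\tau)=a(1+\tau)-\lambda(1+\tau)^\eta/q'$.

In both, $g''(\tau)\le p\gamma(\tau)/(1+\tau)^2$. Also $\gamma(\tau)\le(1+|\tau|)^p\gamma$. Hence, for $|\tau|\le1/(2p)$,

$$g(\tau)\le g(0)+g'(0)\tau+2p\gamma\tau^2. \tag{5}$$

*Second estimate.* We claim that

$$\tfrac12G(0,0)+\tfrac12G(t,t')-G(t/2,t'/2)\ge2^{-13}\gamma t^2/p. \tag{6}$$

Let $r_1$ be the maximizer at the midpoint. Fixing $r=r_1$ gives a convex minorant of $G$ that is exact at the midpoint. Suppose first that $r_1\ge r_0/2$. The left side of (6) is at least the same expression for this minorant, which is

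$$\frac{\lambda r_1^{q'}}{q'}\Big[(1+t/2)^\eta-\tfrac12-\tfrac12(1+t)^\eta\Big]\ge\frac\gamma8\cdot\frac{\eta(1-\eta)}{64}\cdot\frac{t^2}8 .$$

This gives (6).

Now suppose that $r_1<r_0/2$. On $(0,r_0]$, the function $r\mapsto ra-\lambda r^{q'}/q'$ has second derivative at most $-\lambda r_0^{q'-2}/p$, and it is largest at $r_0$. So at $(0,0)$ the minorant is at least $\gamma/(8p)$ below $G$. The left side of (6) is then at least $\gamma/(16p)$, which suffices because $t^2\le49$.

To prove (4), put $\tau=2\theta t/(1-4\theta)$. Then

$$(0,\,2\theta t'-2\theta t)=4\theta\,(t/2,t'/2)+(1-4\theta)(-\tau,-\tau).$$

Apply convexity, and then (5) at $-\tau$ and at $2\theta t$. The terms in $g'(0)$ cancel, and we obtain

$$G^\sharp(\theta t,\theta t')\le(1-2\theta)G(0,0)+2\theta G(t/2,t'/2)+12p\gamma\theta^2t^2.$$

Now (4) follows from (6), since $12p\theta\le2^{-12}/p$. □

### 3.4 Minimizing a barrier function

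Let $\Theta(t)=d(t)-\sum_{e\in E}\ln s_e(t)$, with value $+\infty$ unless all slacks are positive.

**Theorem 7** *Let $R\ge N$. Suppose that $|\kappa_e|\le R$ for all $e$ and $|d(t)|\le R\|t\|$ for all $t$. Let $t^0$ be a stored vector such that*

- *$s_e(t^0)\ge1/R$ for all $e$, and $\Theta(t^0)\le\inf\Theta+R$;*
- *every $t$ with $\Theta(t)\le\Theta(t^0)+1$ has $\|t\|\le R$ and all slacks at most $R$.*

*Then $O(\log^6R)$ applications of Lemma 5, with $Q=R^{O(1)}$, give a stored $t$ with $\Theta(t)\le\min\Theta+\frac12$ and all slacks at least $R^{-O(1)}$. The other work is $N$ times a polylogarithmic factor. Only $O(\log R)$ bits of each coefficient and label are used.*

**Proof:** We may assume that $R$ exceeds a large constant. *Polynomial* will mean at most $R^{O(1)}$. The assumptions make the sublevel set compact, so $\Theta$ has a minimizer $t^*$.

We maintain a vector $t$ with $\Theta(t)\le\Theta(t^0)+1$ and all slacks at least $R^{-5}$. Put $\Delta=\Theta(t)-\Theta(t^*)$. Step 1 shows how to decrease $\Delta$ by approximately minimizing an auxiliary function $F$. Steps 2 and 3 carry out this minimization.

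*Step 1: the auxiliary function.* Let $x_e(\delta)=s_e(t+\delta)/s_e(t)-1$ and $\omega(x)=x-\ln(1+x)$. Then

$$D(\delta):=\Theta(t+\delta)-\Theta(t)=g(\delta)+\sum_e\omega(x_e(\delta)),$$

where $g=d-\sum_ex_e$ is linear.

Split $t^*-t$ into $\delta^+=(t^*-t)\vee0$ and $\delta^-=(t^*-t)\wedge0$. For every $e$, the numbers $x_e(\delta^+)$ and $x_e(\delta^-)$ do not have opposite signs. Since $\omega$ is convex and $\omega(0)=0$,

$$D(\delta^+)+D(\delta^-)\le-\Delta. \tag{7}$$

As $\min D=-\Delta$, both terms are nonpositive.

Fix a sign $\epsilon$ and put $S=16R$. Then $\delta^\epsilon=\epsilon S\hat h$ with $\hat h\ge0$ and $\|\hat h\|\le1/8$. Let $X_e(h)=x_e(\epsilon Sh)$ and $g_1(h)=g(\epsilon Sh)$. There is a polynomial $R_1\ge1$ such that all these forms are at most $R_1\|h\|$ in absolute value. Set

$$w=20R_1,\qquad C=16\ln(1+R_1).$$

Choose $\varepsilon>0$ with $1/\varepsilon$ polynomial and $wN\varepsilon\le R^{-4}$, and let $p=\lceil\log_2(1/\varepsilon)\rceil$.

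Each of the forms $\pm X_e(h)$ and $\pm\langle h\rangle_e$ can be written as $a=\alpha h_u-\beta h_v$ with $\alpha,\beta\ge0$, where $u,v$ are the ends of $e$ in a suitable order. Write $[a]_q=\psi_q(a,h_u^{1/p})$. For $h>0$ define

$$F(h)=g_1(h)+\sum_{e\in E}\big([X_e]_2+[-X_e]_2\big)+w\sum_{e\in E}\big([-X_e]_p+[\langle h\rangle_e]_p+[-\langle h\rangle_e]_p\big)+3w\sum_{v}(h_v-1)_+ .$$

By Lemma 6, $F$ is convex and submodular. Its value at the all-ones vector $\mathbf 1$ is polynomial. Keep only $g_1$ and the terms for the largest coordinate and the largest $|\langle h\rangle_e|$, and use $h_u^{1/p}\le1+h_u$. This gives

$$F(h)\ge w(\|h\|/2-4). \tag{8}$$

We compare $F$ and $D$ in both directions. First, the vector $h^\circ=\hat h/C+\varepsilon\mathbf 1$ satisfies

$$F(h^\circ)\le D(\delta^\epsilon)/C+R^{-3}. \tag{9}$$

Indeed, at $h^\circ$ all second arguments of $\psi$ lie in $[\frac12,1]$. Since $X_e(\hat h)>-1$, each term $[\cdot]_p$ has first argument at most $\frac14$, and hence value at most $2^{-p}\le\varepsilon$. The last sum in $F$ vanishes.

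For $0\le x\le R_1$ and $0\le r\le1$ we have $rx-\omega(x)\le Cr^2/4$. For $r\le\frac12$ the left side is at most $\omega(-r)\le r^2$, and for $r\ge\frac12$ it is at most $\ln(1+R_1)$. Therefore, with $X=X_e(\hat h)$,

$$\psi_2(|X|/C,\tfrac12)\le\omega(|X|)/C\le\omega(X)/C.$$

The shift by $\varepsilon\mathbf 1$ adds $O(NR_1\varepsilon)$, and (9) follows.

In the other direction,

$$F(h)\le1\quad\text{implies}\quad D(\epsilon Sh/6)\le F(h)/6. \tag{10}$$

By (8) we have $\|h\|\le9$. So all second arguments are at most 2, and $g_1(h)\ge-9R_1$. It follows that $[-X_e]_p\le1$, and hence $X_e(h)\ge-3$.

It remains to check that $6\omega(X/6)\le\psi_2(|X|,2)$ for $X\ge-3$. The right side is $X^2/4$ for $|X|\le2$ and $|X|-1$ otherwise. The left side is at most $X^2/6$, which settles $|X|\le3$. For $X\ge3$ use $6\ln(1+X/6)\ge1$.

Steps 2 and 3 will find $h^\epsilon$ with $F(h^\epsilon)\le F(h^\circ)+R^{-3}$. Do this for both signs, and let $\delta=S(h^+-h^-)/12$. Replace $t$ by $(1-R^{-3})(t+\delta)+R^{-3}t^0$ and round. The multiple of $t^0$ keeps the slacks above $R^{-5}$. By (7), (9), (10) and convexity, the new value of $\Delta$ is at most

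$$\Big(1-\frac1{12C}\Big)\Delta+2R^{-2}.$$

So the invariant is preserved, and $O(\log^2R)$ iterations give $\Delta\le\frac12$.

*Step 2: descending from above.* We construct $H^0=\mathbf 1,H^1,\dots,H^I$, where $I=O(\log R)$. Let $\Omega$ be a polynomial upper bound on $F(\mathbf 1)+2+4w$, and put $\varepsilon'=R^{-4}/(I+2)$. Given $H=H^i$, define

$$B(h)=4\Omega\sum_v\Big[(h_v/H_v-1)_++(\tfrac12-h_v/H_v)_+\Big].$$

Step 3 finds $H'=H^{i+1}$ that minimizes $F+B$ within $\varepsilon'$.

Since $B(H)=0$, all $H^i$ satisfy $F(H^i)\le F(\mathbf 1)+1$. By (8), every $h$ with $(F+B)(h)\le F(H)+1$ has polynomial norm and $B(h)\le\Omega$. Hence such an $h$ satisfies

$$H/4\le h\le5H/4. \tag{11}$$

In particular, all $1/H^i_v$ are polynomial.

For the analysis, let $h^0=h^\circ$ and $h^{i+1}=h^i\wedge H^{i+1}$, so that $h^i\le H^i$. Then $B(h^i\vee H')\le B(H')$. The choice of $H'$ therefore gives $F(H')\le F(h^i\vee H')+\varepsilon'$. By submodularity,

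$$F(h^{i+1})\le F(h^i)+\varepsilon'.$$

Also, $B$ vanishes at $(h^i+H)/2$. Thus

$$F(H^{i+1})\le\tfrac12F(h^i)+\tfrac12F(H^i)+\varepsilon'.$$

Together these give $F(H^I)\le F(h^\circ)+2^{-I}\Omega+(I+2)\varepsilon'$. For a suitable $I=O(\log R)$, the error is at most $R^{-3}$.

*Step 3: minimizing $F+B$.* Start at $h=H$ and maintain $(F+B)(h)\le F(H)+1$. We move to $h\circ(\mathbf 1+y)$ with $|y_v|\le\frac14$.

In the expression

$$(F+B)(h\circ(\mathbf 1+y))-(F+B)(h),$$

replace each penalty term $G(y_u,y_v)$ that involves two distinct nodes by $G^\sharp(y_u,y_v)$. Call the result $\mathcal M(y)$. By Lemma 6 it is an upper bound on that expression, and $\mathcal M(0)=0$.

The function $\mathcal M$ is a sum of convex functions of single labels of $y$. For $g_1$ this follows from (1). Each $G^\sharp$ is a function of $y_u-y_v$ plus a function of $y_u$. All Lipschitz constants, taken with respect to the labels, are polynomial. This is because $\|h\|$, the values $1/h_v$ and the ratios $\beta/2^{k_e}$ are polynomial.

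Let $h^*$ minimize $F+B$, and put $y^*_v=h^*_v/h_v-1$. By (11), $-\frac45\le y^*_v\le4$, and $\|y^*\|$ is polynomial. Thus $\theta y^*\in\mathcal X$ for a polynomial $Q$. Let $\Gamma=(F+B)(h)-(F+B)(h^*)$. Applying (4) to the split terms and convexity to the others, we get

$$\mathcal M(\theta y^*)\le-\theta\Gamma.$$

Lemma 5, followed by rounding, therefore replaces $\Gamma$ by at most $(1-\theta/6)\Gamma+2/Q$. Choose $Q\ge24/(\theta\varepsilon')$. Then the invariant is preserved, and $O(p^2\log R)=O(\log^3R)$ iterations give $\Gamma\le\varepsilon'$.

The three loops make $O(\log^6R)$ calls in total. Every function that we evaluate is an explicit expression in labels and coefficients, with a polynomial Lipschitz constant on the region used. By Lemma 4, $O(\log R)$ bits make every evaluation and rounding error smaller than the tolerances above. □

## 4 The exact solution

### 4.1 Brackets

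Theorem 7 needs coordinates in which everything is polynomially bounded. To find such coordinates at every precision, we follow a pair of solutions, whose difference supplies the scale of each variable.

**Definition:** A *bracket* is a pair $z=(t^-,t^+)$. Its slacks are the numbers $s_e(t^-)$, $s_e(t^+)$ and $t^+_v-t^-_v$. We denote them by $s_i(z)$, $i=1,\dots,\nu$, where $\nu\le2N$. Put $d(z)=d(t^-)+d(t^+)$ and

$$\Phi_\tau(z)=d(z)/\tau-\sum_i\ln s_i(z).$$

The *excess* of $z$ at $\tau$ is $\Phi_\tau(z)-\min\Phi_\tau$.

Brackets are the vectors of a system of size at most $3N$, in which the edges for $t_v^+-t_v^-$ have exponent 0. The function $\Phi_\tau$ is its barrier function for the objective $d/\tau$.

**Definition:** A system is *centred* if all $\sigma_e=1$, the function $\Phi_1$ attains its minimum, and $z^0=(\mathbf 0,\mathbf 1)$ has excess at most 1 at $\tau=1$.

Write $\mathrm{gap}(t)$ for $d(t)$ minus the minimum of $d$ over feasible vectors, and put $\mathrm{gap}(z)=\mathrm{gap}(t^-)+\mathrm{gap}(t^+)$.

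**Lemma 8** *In a centred system the following statements hold.*

1. *$|\kappa_e|=O(N)$, $s_e(\mathbf 1)=\Omega(1/N)$, and $|d(t)|=O(N^2)\|t\|$.*
2. *If $t$ is feasible and $\mathrm{gap}(t)=O(N)$, then $\|t\|=O(N^2)$.*
3. *For $0<\tau\le1$, $\Phi_\tau$ attains its minimum. A bracket of excess at most 1 at $\tau$ has gap $O(N\tau)$, norm $O(N^2)$, and all slacks $\Omega(\tau/N^2)$.*

**Proof:** Suppose that $z^*$ minimizes $\Phi_\tau$. The optimality condition says that, for all $z$,

$$\frac{d(z)-d(z^*)}\tau=\sum_i\Big(\frac{s_i(z)}{s_i(z^*)}-1\Big). \tag{12}$$

Taking $z=(t,t)$ shows that $d$ is bounded below on feasible vectors and that $\mathrm{gap}(z^*)\le\nu\tau$. By (12), the excess of $z$ equals $\sum_i\omega(s_i(z)/s_i(z^*)-1)$. If it is at most 1, every ratio lies between $1/8$ and $4$. Using (12) again, we get

$$\mathrm{gap}(z)\le4\nu\tau,\qquad s_i(z')\le8\big(\nu+\mathrm{gap}(z')/\tau\big)s_i(z)\quad\text{for every feasible }z'. \tag{13}$$

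Apply (13) with $\tau=1$ and $z=z^0$. The choices $z'=(\mathbf 1,\mathbf 1)$ and $z'=(\mathbf 0,\mathbf 0)$ show that $s_e(\mathbf 1)=1+\kappa_e$ is both $O(N)$ and $\Omega(1/N)$. The vector $\frac12\mathbf 1$ has gap $O(N)$ and all slacks at least $\frac12$. It stays feasible when we add or subtract any $\delta$ with $\|\delta\|\le c/N$, for a small constant $c$. Hence $|d(\delta)|=O(N)$ for these $\delta$, which proves statement 1.

Next let $t$ be feasible. Since $d(t\vee\mathbf 1)+d(t\wedge\mathbf 1)=d(t)+d(\mathbf 1)$, we have

$$\mathrm{gap}(t\vee\mathbf 1)\le\mathrm{gap}(t)+\mathrm{gap}(\mathbf 1).$$

The same argument applies to $t\wedge\mathbf 0$. Taking $z'=(t\wedge\mathbf 0,t\vee\mathbf 1)$ in (13) gives $|t_v|=O(N+\mathrm{gap}(t))$. Taking $z'=(t,t)$ gives the same bound on $s_e(t)$. If $k_e>0$ then $\mu_e\ge1$, so these bounds and statement 1 bound $\langle t\rangle_e$. If $k_e=0$, the bound on the coordinates suffices. Thus $\|t\|=O(N(N+\mathrm{gap}(t)))$, which proves statement 2.

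This estimate and (12) show that the sublevel sets of $\Phi_1$ are compact. Since $\Phi_\tau=\Phi_1+(1/\tau-1)d$ and $d$ is bounded below, $\Phi_\tau$ attains its minimum. The rest of statement 3 follows from statement 2 and from (13) with $z'=z^0$. □

### 4.2 Doubling the precision

A bracket of small excess defines a new centred system.

**Lemma 9** *Let $B\ge\log N$, and let the coefficients of a system be at most $2^B$ in absolute value. Let $\tau\in[2^{-B},1]$ be a power of two. Suppose that a stored bracket $(t^-,t^+)$ has excess at most 1 at $\tau$, norm at most $2^B$, and all slacks at least $2^{-B}$. Put $h=t^+-t^-$.*

*The substitution $t=t^-+h\circ t'$ gives a centred system whose function $\Phi'_{\tau'}$ differs from $\Phi_{\tau\tau'}$ by a constant. If the old coefficients are known within $2^{-P}$, where $P$ is at least a suitable multiple of $B$, the new ones can be computed within $2^{-P+O(B)}$ in time $\tilde O(NP)$. In the same time, a stored $t'$ with $O(P)$-bit labels can be mapped back with error $2^{-P}$.*

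**Proof:** Take the objective $d'(t')=d(h\circ t')/\tau$, and divide slack $e$ by $s=s_e(t^-)$. By (1), the new slack is

$$1+\frac{\mu_eh_v2^{k_e}}{s}(t'_u-t'_v)+\frac{\mu_e\langle h\rangle_e+\kappa_eh_u}{s}\,t'_u .$$

Write the first fraction as $\mu'_e2^{k'_e}$, with $\mu'_e\le4$ and with $\mu'_e\ge1$ if $k'_e>0$. The margin between 1 and 4 allows us to choose $k'_e$ from an approximation. We have $|k'_e-k_e|=O(B)$.

The signs of the coefficients of the variables are unchanged. The logarithms change by constants, and the bracket becomes $(\mathbf 0,\mathbf 1)$. So we have a centred system, with the stated relation between $\Phi'$ and $\Phi$.

By (1), $d'$ is a combination of labels of $t'$. Old and new labels differ by the known factors $2^{k'_e-k_e}$. Lemma 4 converts $d'$ to stored form for the new tree, and it also maps vectors back. All factors and divisors involved have absolute values at most $2^{O(B)}$, and divisors are at least $2^{-O(B)}$. This gives the error bound. □

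**Theorem 10** *Let a centred system of size $N$ be given, and let $K$ be a power of two. A stored bracket of excess at most $1-1/(2K)$ at $\tau=2^{-K}$ can be found with $O(K\log^6N)$ flow computations and $\tilde O(NK)$ further time. The networks have $O(N\log N)$ arcs and data of $O(\log N)$ bits. It suffices to know the coefficients to $P(K)=O(K+\log N\log2K)$ bits.*

**Proof:** We use induction on $K$.

For $K=1$, apply Theorem 7 to $\Theta=\Phi_{1/2}=\Phi_1+d$, starting at $z^0$. Since $z^0$ has excess at most 1 at $\tau=1$ and gap $O(N)$, we have $\Theta(z^0)-\min\Theta=O(N)$. If $\Theta(z)\le\Theta(z^0)+1$, then $d(z)\le d(z^0)+2$, so $z$ has gap $O(N)$. Lemma 8 now gives all assumptions of Theorem 7 with $R=N^{O(1)}$.

For $K>1$, proceed as follows.

1. Make a recursive call with $K/2$, passing only $P(K/2)$ bits of each coefficient.
2. Apply Lemma 9 to the bracket obtained, with $\tau=2^{-K/2}$. By Lemma 8 we may take $B=O(K+\log N)$.
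3. Make a recursive call with $K/2$ on the new centred system, again passing $P(K/2)$ bits.
4. Map the resulting bracket back and round it.

Before rounding, the result has excess at most $1-1/K$ at $2^{-K}$. By Lemma 8, its slacks are $\Omega(2^{-K}/N^2)$. Rounding to $O(K+\log N)$ bits therefore adds at most $1/(2K)$ to the excess.

Each call works with an exactly defined system and merely reads approximations of its coefficients. By Lemma 9, it suffices to take

$$P(K)=P(K/2)+O(K+\log N).$$

The work outside the two recursive calls is $\tilde O(NP(K))$. There are $K$ calls at the bottom level, and each level of the recursion costs $\tilde O(NK)$. The exponents grow by at most $O(K+\log N\log2K)$ during the whole process. □

### 4.3 Proof of Theorem 1

Every square submatrix of $A$ has determinant at most $\Lambda=(2W_A)^n$ in absolute value. Write $a_e$ for column $e$ of $A$.

*Removing degeneracy.* Put $Z=6m^{n+1}$, and draw $r,r'$ independently and uniformly from $\{1,\dots,Z\}^m$. Let $1/\zeta=2^{O(L)}$ be a power of two larger than $4Zm\Lambda^2$. Perturb the data to

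$$\tilde b=b+\zeta Ar,\qquad\tilde c=c+\zeta r',\qquad\tilde x=\bar x+\zeta Z\mathbf 1 .$$

The perturbed program, with upper bounds $\tilde x$, is feasible because we can add $\zeta r$ to a feasible solution.

For a fixed basis, each nonbasic reduced cost is zero with probability at most $1/Z$. Now fix $r'$, and put each nonbasic variable at the bound indicated by the sign of its reduced cost. Each basic variable then equals a given bound with probability at most $1/Z$. There are at most $m^n$ bases. So with probability at least $\frac12$, none of these events occurs. Assume this for the moment.

Let $\mathcal B$ be an optimal basis of the perturbed program, with solutions $x^*,y^*$. The nonbasic reduced costs, in absolute value, and the distances of the basic variables from their bounds are at least $\zeta/\Lambda$.

Undoing the perturbation changes each of these quantities by less than $1/\Lambda$. The unperturbed quantities are integer multiples of $1/\det A_{\mathcal B}$, so none of them acquires the wrong sign. Hence $\mathcal B$, with the same choice of bounds, is optimal for M2.

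*Recognizing the basis.* Put $\tilde s_e(y)=\tilde c_e-a_e^Ty$, and consider the dual objective

$$f(y)=-\tilde b^Ty+\sum_e\tilde x_e\,(-\tilde s_e(y))_+ .$$

Using $\tilde b=Ax^*$, we obtain

$$f(y)-f(y^*)=\sum_e\Big[x^*_e\,(\tilde s_e(y))_++(\tilde x_e-x^*_e)(-\tilde s_e(y))_+\Big]\ge\frac\zeta\Lambda\sum_{e\in\mathcal B}|\tilde s_e(y)|.$$

The entries of $A_{\mathcal B}^{-1}A$ are at most $\Lambda$ in absolute value. Thus, if

$$f(y)-f(y^*)\le\zeta^2/(4\Lambda^3)=2^{-O(L)}, \tag{14}$$

then every $\tilde s_e(y)$ is within $\zeta/(4\Lambda)$ of $\tilde s_e(y^*)$. In that case $\mathcal B=\{e:|\tilde s_e(y)|<\zeta/(2\Lambda)\}$, and the signs of the other $\tilde s_e(y)$ determine the bounds. This test tolerates an error of $2^{-O(L)}$ in $y$.

*Writing the dual as a system.* Introduce two copies $y_v^+,y_v^-$ of each dual variable, and put $y=(y^+-y^-)/2$. Suppose column $e$ has entry $\alpha$ in row $u$. Set

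$$P_u=|\alpha|\,y_u^{\mathrm{sgn}\,\alpha},\qquad P'_u=|\alpha|\,y_u^{-\mathrm{sgn}\,\alpha},$$

so that $\alpha y_u=(P_u-P'_u)/2$. Define $P_v,P'_v$ for its other entry in the same way. For a missing entry both are zero. Add two variables $\chi_e,\chi'_e$ with

$$\chi_e\ge P_u-\tilde c_e,\quad\chi_e\ge P'_v,\qquad\chi'_e\ge P_v-\tilde c_e,\quad\chi'_e\ge P'_u ,$$

and minimize

$$-\tilde b^Ty+\tfrac12\sum_e\tilde x_e\big(\chi_e-P'_v+\chi'_e-P'_u\big).$$

This objective is at least $f(y)$. Equality holds when $y^-=-y^+$ and the $\chi$-variables are as small as possible.

Choose a power of two $U=2^{O(L)}$ that bounds the entries of $y^*$ and $\tilde c$, and put $U'=6W_AU$. Write each copy $y_v^\pm$ as $Ut$ and each $\chi$-variable as $U'(t+3)$, with a new variable $t$ restricted to $[-5,5]$. These bounds retain the solution given by $y^*$.

Divide the constraints on the $\chi$-variables by $U'$. We obtain a system of size $N=O(m)$ with all exponents zero and all $\sigma_e,\mu_e,\kappa_e$ bounded by a constant. Its slacks are at least 2 at $\mathbf 0$ and $\mathbf 1$, and at most 10 on the feasible set. Divide the objective by a power of two of size $2^{O(L)}$, so that its absolute coefficients add up to at most 1.

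Theorem 7 now applies to $\Phi_1$, starting at $(\mathbf 0,\mathbf 1)$, with $R=O(N)$. Lemma 9 turns the result into a centred system. Apply Theorem 10 with a sufficiently large $K=O(L)$, and map back. By Lemma 8 we obtain a vector $y$ satisfying (14), to any required accuracy $2^{-O(L)}$.

*Computing the solution.* View the columns of $\mathcal B$ as edges on the rows, with one-entry columns as loops. Since $A_{\mathcal B}$ is nonsingular, each component is a tree with one additional edge. We solve the primal and dual basic equations of M2 by eliminating leaves, and by expressing the variables on each cycle in terms of one unknown. This takes $O(m)$ operations on fractions of $O(L)$ bits. Checking the bounds and the signs of the reduced costs takes another $O(m)$ such operations. The total time is $\tilde O(mL)$.

If the selected columns are not a basis, or the check fails, we draw a new perturbation. The cost of a trial is bounded whether or not it succeeds, and the expected number of trials is at most two. □

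## 5 Conclusion

The LP-relaxation of the generalized assignment problem can be solved exactly by ordinary minimum-cost flows. Each bit of precision costs polylogarithmically many flow computations on short numbers, and the rest of the arithmetic is nearly linear in $mL$. For the retrieval instances of [2] with two copies per block, the running time matches the worst-case length of the answer up to logarithmic factors.

The algorithm is not strongly polynomial, and its logarithmic factors are too large for practical use. Two questions remain. For dense instances with polynomially bounded data, can the time be reduced from $\tilde O(mn)$ to $\tilde O(m+n^2)$? And can an optimal basis be found in subquadratic time on sparse instances, if the solution need not be printed? Theorem 3 does not exclude this.
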